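# A Sharp Error Bound for Pseudomonotone Generalized Variational Inequalities with a Random Binding Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear rates for variational inequalities are usually proved by assuming an error bound. We show that a small random perturbation supplies one. Let the mapping be pseudomonotone and upper semicontinuous, with nonempty compact convex values, on a compact convex set of radius $R$ in $\mathbb R^n$. Perturb one convex constraint by a Gaussian affine function of size $\sigma$. With probability at least $1-\delta$, if the perturbed problem is feasible and the constraint cuts off all solutions of the problem without it, then the solution is unique and a global error bound holds. Its constant is $O(\sqrt nR/(\sigma\delta))$ times a factor measuring how strongly the constraint binds. For a monotone mapping with additive Gaussian noise, neither the binding condition nor this factor is needed. The order $\sqrt nR/(\sigma\delta)$ is optimal. For Lipschitz mappings, the projection-type error bound and linear convergence of the extragradient method follow. In the binding case, on a set with interior, a cutting-plane method converges $R$-linearly even if the mapping is discontinuous.

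## 1. Introduction

Given a closed convex set $X\subset\mathbb R^n$ and a multivalued mapping $F$ on $X$, the generalized variational inequality GVI$(F,X)$ asks for $x^*\in X$ and $\xi^*\in F(x^*)$ with

$$\langle \xi^*,y-x^*\rangle\ge0,\qquad\forall y\in X. \tag{1}$$

We say that it has a *global error bound* with constant $\mu$ if some solution $x^*$ satisfies

$$\|y-x^*\|\le\mu\, d\big(0,\xi+N_X(y)\big),\qquad\forall y\in X,\ \xi\in F(y), \tag{2}$$

where $N_X$ is the normal cone and $d$ is the Euclidean distance. In particular, $x^*$ is then the only solution.

The extragradient method [1, 2] and its descendants converge under pseudomonotonicity and continuity hypotheses. Their linear rates are derived from an additional error bound, both in the classical analyses [3, 4] and in recent ones [5, 6]. For multivalued pseudomonotone mappings, Chen [7] proves convergence of a two-step method when $F$ is continuous. His rate estimates also require Lipschitz continuity and a projection-type error bound. This leads to the question studied here: does a typical pseudomonotone problem have an error bound, and how large is its constant?

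Error bounds are known for affine problems on polyhedra and under strong monotonicity or strong pseudomonotonicity [8, 9]. There are also qualitative genericity results. For monotone $F$, Mignot's differentiability theorem [10], applied to $(F+N_X)^{-1}$, gives a local error bound for almost every additive perturbation. Semialgebraic optimization has a similar theory [11]. These results do not estimate the constant. Quantitative results under random perturbations are available for special structures: the isolation lemma in discrete optimization [12, 13], condition numbers of linear programs [14], and, closest to our subject, the polynomial error bound of Anagnostides and Sandholm for matrix games [15]. We know of no such estimate for general monotone or pseudomonotone problems.

Additive noise does not preserve pseudomonotonicity. Indeed, if $F-c$ is pseudomonotone for every $c$, then $F$ is monotone. We therefore perturb a constraint and take

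$$X=\{w\in C:\ g(w)\le\langle c,w\rangle+\beta\},$$

where $C$ is compact and convex, $g$ is convex and continuous, and $(c,\beta)$ is Gaussian. We call the constraint *binding* if $X$ is nonempty and contains no solution of GVI$(F,C)$. Under Assumption 2 below, which does not ask for lower semicontinuity, Theorem 11 shows that outside an event of probability $\delta$ a binding constraint implies (2) with

$$\mu=O\Big(\frac{\sqrt n\,R}{\sigma\delta}\cdot\frac H\gamma\Big). \tag{3}$$

Here $H$ measures the size of the constraint function, and $\gamma$ is the least value on $X$ of the gap function of GVI$(F,C)$. The mapping enters (3) only through $\gamma$. For monotone mappings with additive noise, Theorem 12 gives (3) without $H/\gamma$ and without a binding condition. Both estimates have optimal order.

We also obtain a linear rate for the distance to the solution when the constraint binds, $C$ has interior points, and $F$ may be discontinuous. The method uses one arbitrary element of $F(y)$ per step. The recent ellipsoid methods [16, 17] work under the weaker Minty condition, but their main guarantees concern a gap or residual and use Lipschitz continuity or a resolvent oracle.

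The proof borrows several ideas. Solutions depend on the constraint in a way that obeys a form of Samuelson's weak axiom of revealed preference [18]. We regularize this dependence in analogy with Minty's parametrization [19]. Volumes are controlled by a level-set calculation familiar from kinetic formulations of conservation laws [20], and by a Vitali argument with the boxes of Heisenberg geometry (see [21]).

Section 2 collects definitions and standard facts. Section 3 proves the error bounds, their optimality, and the convergence rates. Section 4 discusses the restrictions.

## 2. Preliminaries

We write $B_R$ for the closed ball of radius $R$ about the origin and $P_X$ for the projection onto $X$.

**Definition 1.** A multivalued mapping $F$ is

- (i) *monotone* if $\langle\xi'-\xi,x'-x\rangle\ge0$ whenever $\xi\in F(x)$ and $\xi'\in F(x')$;
- (ii) *pseudomonotone* if, for all such pairs, $\langle\xi,x'-x\rangle\ge0$ implies $\langle\xi',x'-x\rangle\ge0$;
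- (iii) *$L$-Lipschitz* if the Hausdorff distance between $F(x)$ and $F(x')$ is at most $L\|x-x'\|$.

**Assumption 2.** The set $C\subset B_R$ is nonempty, compact, and convex. The mapping $F$ is pseudomonotone and upper semicontinuous on $C$, with nonempty compact convex values.

Under this assumption the graph of $F$ is compact.

**Lemma 3** (see [22] for existence). *Under Assumption 2, let $X\subset C$ be nonempty, closed, and convex. The solution set of GVI$(F,X)$ is nonempty and compact. By pseudomonotonicity, every solution $x$ satisfies*

$$\langle\xi,y-x\rangle\ge0,\qquad\forall y\in X,\ \xi\in F(y). \tag{4}$$

**Lemma 4.** *Let $f:C\to\mathbb R$ be convex, and let $(x,\xi)$ solve the GVI on $\{w\in C:f(w)\le0\}$. If some $w\in C$ has $f(w)<0$ and $\langle\xi,w-x\rangle\le0$, then $(x,\xi)$ solves GVI$(F,C)$.*

*Proof.* For $y\in C$ and small $\theta>0$, the point $(1-\theta)w+\theta y$ is feasible. Hence $0\le(1-\theta)\langle\xi,w-x\rangle+\theta\langle\xi,y-x\rangle\le\theta\langle\xi,y-x\rangle$. ∎

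**Lemma 5** (see [23]). *A hyperplane through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume on either side.*

We identify $p=(c,\beta)\in\mathbb R^{n+1}$ with the affine function $p(w)=\langle c,w\rangle+\beta$, so that $\nabla p=c$. We call $p$ *Gaussian of size $\sigma$* if $c\sim N(0,\sigma^2I)$ and $\beta\sim N(0,\sigma^2R^2)$ are independent.

**Definition 6.** A mapping $G:\mathbb R^{n+1}\to2^{\mathbb R^n}$ with nonempty values is *consistent* if

$$q(x)>0\ \Longrightarrow\ q(x')\ge0,\qquad\forall p,q\in\mathbb R^{n+1},\ x\in G(p),\ x'\in G(p+q). \tag{5}$$

Consistency is preserved when the graph is closed and when each value is replaced by its convex hull. For a bounded mapping, these two operations, in this order, produce a mapping with closed graph and convex values.

## 3. Main Results

We first show that every bounded consistent mapping is stable at a Gaussian point. This requires a planar estimate and a regularization that does not increase volume.

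**Lemma 7.** *Let $0<\rho\le4$ and $\tau>0$. Let $\phi:\mathbb R^2\to\mathbb R$ be continuous and satisfy*

$$\phi(s,b)>a\ \Longrightarrow\ \phi(s+l,b-al)\ge a,\qquad\forall a\in\mathbb R,\ l>0. \tag{6}$$

*Call $(s,b)$ steep if $x=\phi(s,b)$ satisfies $|x|\le\rho$ and*

$$\phi\big(s+\tau r,\ b-\tau r(x+2r)\big)>x+r\quad\text{for some }r\in(0,\rho].$$

*The steep points in any axis-parallel unit square have area at most $K_1\tau\rho$, where $K_1$ is an absolute constant.*

*Proof.* We may assume $\tau\rho\le1$. Label the line $b+as=\lambda$ by $(a,\lambda)$ and put

$$\bar s=\inf\{s:\phi(s,\lambda-as)>a\}.$$

If $\bar s$ is finite, call $(\bar s,\lambda-a\bar s,a)\in\mathbb R^3$ the *contact point* of the line. By (6), a point of the line at which $\phi<a$ has abscissa at most $\bar s$.

For $P=(s,b,x)$ and $r>0$, define the box

$$\mathcal B(P,r)=\{(s',b',a):\ |s'-s|\le\tau r,\ |a-x|\le r,\ |b'-b+x(s'-s)|\le\tau r^2\}.$$

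Its projection onto the first two coordinates has area $4\tau^2r^3$. Moreover,

$$\mathcal B(P,r)\cap\mathcal B(P',r')\ne\emptyset,\quad r'\le2r\ \Longrightarrow\ P'\in\mathcal B(P,4r). \tag{7}$$

To see this, let $P'=(s',b',x')$ and let $(s'',b'',a)$ be a common point. Then $|s'-s|\le3\tau r$ and $|x'-x|\le3r$, while

$$b'-b+x(s'-s)=[b''-b+x(s''-s)]-[b''-b'+x'(s''-s')]+(x'-x)(s''-s')$$

has absolute value at most $11\tau r^2$.

Next we show that each steep point is close to the contact points of many lines. Let $(s,b)$ be steep, with $x$ and $r$ as in the statement, and let $P=(s,b,x)$. The rescaled function

$$\psi(S,T)=r^{-1}\big[\phi(s+\tau rS,\ b-x\tau rS+\tau r^2T)-x\big]$$

satisfies (6), with $\psi(0,0)=0$ and $\psi(1,-2)>1$. Consider a line $T+a'S=\lambda'$ with $a'\in[1/3,2/3]$ and $\lambda'\in[-3,-2]$.

- Its point with $S=-10$ is $(-10,10a_-)$, where $a_-=a'+\lambda'/10\in(0,a')$. Since $\psi(0,0)<a_-$, (6) gives $\psi\le a_-<a'$ at this point.
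- Its point with $S=10$ is $(10,-2-9a_+)$, where $a_+=a'+(a'-\lambda'-2)/9\in(a',1)$. Since $\psi(1,-2)>a_+$, (6) gives $\psi\ge a_+>a'$ at this point.

Thus its contact point has $|S|\le10$ and $|T|\le10$. In the original coordinates, the contact point lies in $\mathcal B(P,10r)$, and the line has the label

$$a=x+ra',\qquad\lambda=b+as+\tau r^2\lambda'.$$

These labels fill a parallelogram of area $\tau r^3/3$. If $(s,b)$ belongs to a unit square with corner $(s_0,b_0)$, the parallelogram lies in the region $|a|\le2\rho$, $|\lambda-b_0-as_0|\le21$, whose area is $168\rho$.

Choose one box $\mathcal B(P,10r)$ for each steep point of the square. The Vitali selection, by decreasing dyadic classes of radii, gives disjoint boxes $\mathcal B(P_i,10r_i)$ such that every box of the family meets one of them with $r\le2r_i$. A line has at most one contact point, so the corresponding parallelograms are disjoint. Therefore $\sum_i\tau r_i^3\le504\rho$. By (7), the projections of the boxes $\mathcal B(P_i,40r_i)$ cover the steep points of the square. Their total area is at most $4\cdot40^3\cdot504\,\tau\rho$. ∎

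For $x\in\mathbb R^n$, let $\ell_x$ be the affine function $\ell_x(w)=\langle x,w\rangle-\frac12\|x\|^2$.

**Lemma 8.** *Let $G$ be consistent, with closed graph and convex values in $B_1$, and let $t>0$. For each $z\in\mathbb R^{n+1}$ there is exactly one point $x=\Phi(z)$ with $x\in G(z-t\ell_x)$. The mapping $\Phi$ is continuous and consistent. Moreover, $J(z)=z-t\ell_{\Phi(z)}$ satisfies*

$$\int f(p)\,dp\le\int f(J(z))\,dz\quad\text{for every Borel }f\ge0. \tag{8}$$

*Proof.* We regularize one coordinate at a time. For $0\le i\le n$ put

$$\|w\|_i^2=\sum_{j\le i}w_j^2,\qquad\ell^i_x(w)=\tfrac12\big(\|w\|_i^2-\|w-x\|_i^2\big),\qquad G_i(z)=\{x:x\in G(z-t\ell_x^i)\}.$$

Each $G_i$ has closed graph, and its values are nonempty by Kakutani's fixed point theorem.

Let $x\in G_i(z)$ and $x'\in G_i(z+u)$. Applying (5) to $q=u+t(\ell_x^i-\ell_{x'}^i)$ gives

$$u(x)>-\tfrac t2\|x-x'\|_i^2\ \Longrightarrow\ u(x')\ge\tfrac t2\|x-x'\|_i^2. \tag{9}$$

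Hence $G_i$ is consistent. Taking $u=0$ shows that all points of $G_i(z)$ have the same first $i$ coordinates. These coordinates are continuous in $z$, because the graph is closed and the values are bounded. The case $i=n$ proves the assertions about $\Phi$.

For $i\ge1$, let $\phi_i(z)$ be the common $i$th coordinate of the points of $G_i(z)$. Let $T_a$ be the translation of $\mathbb R^{n+1}$ that subtracts the affine function $w\mapsto t(aw_i-a^2/2)$, and put $J_i(z)=T_{\phi_i(z)}z$. Then $G_i(z)\subset G_{i-1}(J_i(z))$, so $J=J_1\circ\dots\circ J_n$. It suffices to prove (8) for each $J_i$.

Let $u_a$ be the affine function $w\mapsto w_i-a$, so that $\frac{d}{da}T_az=-tu_a$. Let $f\ge0$ be smooth with compact support. Integrating first in $a$ from $-1$ to $\phi_i(z)$, and then in $z$, we find

$$\int f\circ J_i-\int f=-t\int_{-1}^1\int_{\{\phi_i>a\}}\partial_{u_a}(f\circ T_a)(z)\,dz\,da.$$

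By (9), the set $\{\phi_i>a\}$ is mapped into itself by $z\mapsto z+lu_a$ for every $l>0$. It therefore meets each line parallel to $u_a$ in the empty set, the whole line, or a forward half-line. On each of these, the integral of $\partial_{u_a}(f\circ T_a)$ is nonpositive. Thus $\int f\circ J_i\ge\int f$.

Since $J_i$ moves points by a bounded amount, the image of Lebesgue measure under $J_i$ is a Radon measure. The inequality therefore extends to all Borel $f\ge0$. ∎

**Theorem 9.** *There is an absolute constant $K\ge1$ with the following property. Let $G$ be consistent with values in $B_R$, let $p$ be Gaussian of size $\sigma$, let $0<\delta<1$, and put*

$$t=\frac{\sigma\delta}{K\sqrt n\,R}. \tag{10}$$

*With probability at least $1-\delta$, the set $G(p)$ is a single point $x$, and*

$$t\|y-x\|^2\le|q(x)|+\frac{\|\nabla q\|^2}{2t},\qquad\forall q\in\mathbb R^{n+1},\ y\in G(p+q). \tag{11}$$

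*Proof.* Replacing $x$ by $x/R$ and $p$ by $p(R\,\cdot)/(\sigma R)$, we may assume $R=\sigma=1$. Then $nt^2\le1$. We may also enlarge $G$ so that it has closed graph and convex values. The set $A$ of those $p$ for which (11) fails for some $x\in G(p)$ is then $\sigma$-compact. Take $\Phi$ and $J$ from Lemma 8.

*Step 1: comparison of densities.* Let $\omega$ be the standard Gaussian density on $\mathbb R^{n+1}$, and let $\omega'$ be the centered Gaussian density with covariance $\frac{n+1}nI$. Since $\|J(z)-z\|^2\le2t^2$,

$$\|J(z)\|^2\ge\frac n{n+1}\|z\|^2-n\|J(z)-z\|^2\ge\frac n{n+1}\|z\|^2-2.$$

Together with $(1+1/n)^{(n+1)/2}\le2$, this gives

$$\omega(J(z))\le2e\,\omega'(z). \tag{12}$$

*Step 2: an exceptional set.* Put $\rho=4/\sqrt n$, $\tau=72nt$, and $V=\{\pm1/\sqrt n\}^n$. For $v\in V$, let $E_v$ consist of those $z$ for which $x=\Phi(z)$ satisfies $|\langle v,x\rangle|\le\rho$ and, for some $r\in(0,\rho]$,

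$$\langle v,\Phi(z+u)-x\rangle>r,\qquad\text{where }u(w)=\tau r\big(\langle v,w-x\rangle-2r\big). \tag{13}$$

This is a Borel set. For fixed $c_0\perp v$, the function $\phi(s,b)=\langle v,\Phi(c_0+sv,b)\rangle$ satisfies (6), because $\Phi$ is consistent. Its steep points form the corresponding section of $E_v$.

Under $\omega'$, the pair $(s,b)$ is independent of $c_0$ and is isotropic Gaussian with variance in $[1,2]$. The suprema of its density over the unit lattice squares have a sum bounded by an absolute constant. Lemma 7 therefore gives $\int_{E_v}\omega'\le K_2\tau\rho$, with $K_2$ absolute.

Let $E$ be the set of points that belong to $E_v$ for at least the fraction $1/32$ of all $v\in V$. By Markov's inequality,

$$\int_E\omega'\le32K_2\tau\rho=K_3\sqrt n\,t, \tag{14}$$

with $K_3$ absolute.

*Step 3: if $z\notin E$, then $J(z)\notin A$.* Put $x=\Phi(z)$ and $p=J(z)$, so that $x\in G(p)$. Let $y\in G(p+q)$ with $D=\|y-x\|>0$.

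For uniformly distributed $v\in V$, the variable $Z=n\langle v,y-x\rangle^2/D^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality and symmetry, $\langle v,y-x\rangle\ge D/(2\sqrt n)$ with probability at least $3/32$. By Chebyshev's inequality, $|\langle v,x\rangle|>\rho$ with probability at most $2/32$. Since $z\notin E$, some $v\in V$ satisfies

$$\langle v,y-x\rangle\ge\frac D{2\sqrt n},\qquad|\langle v,x\rangle|\le\rho,\qquad z\notin E_v.$$

Take $r=D/(6\sqrt n)\le\rho$, define $u$ as in (13), and let $x'=\Phi(z+u)$. Then $\langle v,y-x\rangle\ge3r$ and $\langle v,x'-x\rangle\le r$. As $\tau r^2=2tD^2$, we obtain

$$u(y)\ge2tD^2,\qquad u(x')\le-2tD^2.$$

We have $y\in G(p+q)$ and $x'\in G(p+q+Q)$, where

$$Q(w)=u(w)-q(w)+\tfrac t2\big(\|w-x'\|^2-\|w-x\|^2\big).$$

By consistency, $Q(y)\le0$ or $Q(x')\ge0$. In the first case,

$$\tfrac32tD^2\le q(y)\le q(x)+\tfrac t2D^2+\frac{\|\nabla q\|^2}{2t}.$$

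In the second case,

$$2tD^2\le-q(x')-\tfrac t2\|x'-x\|^2\le-q(x)+\frac{\|\nabla q\|^2}{2t}.$$

Both imply (11). Taking $q=0$ shows that $G(p)=\{x\}$, so $p\notin A$.

*Step 4: conclusion.* Apply (8) to $f=\omega\mathbf 1_A$. By Step 3, (12), and (14),

$$\int_A\omega\le\int_{J^{-1}(A)}\omega\circ J\le2e\int_E\omega'\le2eK_3\sqrt n\,t.$$

This is at most $\delta$ if $K\ge2eK_3$. ∎

We now return to the GVI, keeping $K$ and $t$ as in Theorem 9. Fix a continuous convex function $g:C\to\mathbb R$. For $p\in\mathbb R^{n+1}$ put

$$h=g-p,\qquad X=X_p=\{w\in C:h(w)\le0\},\qquad H=\max_C|h|+\sigma R.$$

The gap function of the problem without this constraint is

$$\operatorname{gap}(y,\xi)=\max_{w\in C}\langle\xi,y-w\rangle.$$

For nonempty $X$, let $\gamma$ be its minimum over $y\in X$ and $\xi\in F(y)$. By compactness, $\gamma>0$ exactly when the constraint is binding.

**Lemma 10.** *Let Assumption 2 hold, and let $p$ be Gaussian of size $\sigma$. With probability at least $1-\delta$, either $X$ is empty or GVI$(F,X)$ has a solution $x^*$ with the following property. For every $y\in X$, with $D=\|y-x^*\|$, there is $x'\in C$ such that*

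$$\|x'-x^*\|\le\frac D2,\qquad h(x')\le-\frac{tD^2}{10},\qquad\langle\xi,y-x'\rangle\ge0\quad\forall\xi\in F(y). \tag{15}$$

*Proof.* If $X_p\neq\emptyset$, let $G(p)$ be the lexicographically smallest solution of GVI$(F,X_p)$. Otherwise let $G(p)$ be a minimizer of $g-p$ on $C$. We claim that $G$ is consistent.

Suppose that $x=G(p)$, $x'=G(p+q)$, and $q(x)>0>q(x')$. With $h'=h-q$, this means

$$h'(x)<h(x),\qquad h(x')<h'(x').$$

If $X_p$ were empty, then $h'(x')>h(x')\ge h(x)>\max\{0,h'(x)\}$. The point $x'$ would be neither feasible for $h'$ nor a minimizer of $h'$, which is impossible. By symmetry, $X_{p+q}$ is also nonempty. Consequently $h'(x)<0$ and $h(x')<0$.

Let $(x,\xi)$ solve GVI$(F,X_p)$. Since $x\in X_{p+q}$, (4) gives $\langle\xi,x'-x\rangle\le0$. By Lemma 4, $x$ solves GVI$(F,C)$, and hence GVI$(F,X_{p+q})$. Symmetrically, $x'$ solves GVI$(F,X_p)$. Lexicographic minimality forces $x=x'$, a contradiction. This proves the claim.

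On the event of Theorem 9, suppose that $X\ne\emptyset$ and put $x^*=G(p)$. Given $y\in X$, take

$$q(w)=\tfrac t5\big(\langle y-x^*,w-x^*\rangle-D^2\big),\qquad x'=G(p+q).$$

Since $q(y)=0$, we have $y\in X_{p+q}$. Thus $x'$ solves the GVI on that set, and (4) gives the last part of (15). By (11), $\|x'-x^*\|^2\le(\frac15+\frac1{50})D^2\le D^2/4$. It follows that $h(x')\le q(x')\le-tD^2/10$. ∎

**Theorem 11.** *Let Assumption 2 hold, let $p$ be Gaussian of size $\sigma$, and let $0<\delta<1$. With probability at least $1-\delta$, either $X$ is empty or GVI$(F,X)$ has a solution $x^*$ such that*

$$\operatorname{gap}(y,\xi)\,\|y-x^*\|\le\frac{34K\sqrt n\,RH}{\sigma\delta}\,d\big(0,\xi+N_X(y)\big),\qquad\forall y\in X,\ \xi\in F(y). \tag{16}$$

*On this event, if the constraint is binding, then the solution is unique and (2) holds with*

$$\mu=\frac{34K\sqrt n\,R}{\sigma\delta}\cdot\frac H\gamma.$$

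*Proof.* Work on the event of Lemma 10. Let $y\ne x^*$, and take $D$ and $x'$ from (15). Let $x^\circ\in C$ attain $\operatorname{gap}(y,\xi)$, and put

$$\theta=\frac{tD^2}{20H},\qquad w=(1-\theta)x'+\theta x^\circ.$$

Since $tD^2/10\le|h(x')|\le H$, we have $\theta\le1/2$. By convexity, $h(w)\le h(x')+2\theta H\le0$, so $w\in X$. For every $\nu\in\xi+N_X(y)$, (15) yields

$$\theta\operatorname{gap}(y,\xi)\le\langle\xi,y-w\rangle\le\langle\nu,y-w\rangle\le\|\nu\|\big(\tfrac32D+2R\theta\big).$$

Multiplying by $D/\theta$ and using $D\le2R$, we obtain

$$D\operatorname{gap}(y,\xi)\le(30H/t+4R^2)\|\nu\|.$$

Finally, $R^2\le H/t$, because $H\ge\sigma R$ and $t\le\sigma/R$. This proves (16), and the last assertion follows from $\operatorname{gap}\ge\gamma$. ∎

For monotone mappings the noise can be added to the mapping itself.

**Theorem 12.** *Let Assumption 2 hold with $C=X$, and let $F$ be monotone. If $c\sim N(0,\sigma^2I)$, then with probability at least $1-\delta$ the problem GVI$(F-c,X)$ has a global error bound with constant*

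$$\mu=\frac{K\sqrt n\,R}{\sigma\delta}.$$

*Proof.* Let $G(c,\beta)=(F+N_X)^{-1}(c)$, the solution set of GVI$(F-c,X)$. Monotonicity gives $q(x')\ge q(x)$ for $x\in G(p)$ and $x'\in G(p+q)$, so $G$ is consistent. Apply Theorem 9 with an auxiliary Gaussian $\beta$, and write $G(p)=\{x^*\}$. If $\nu\in F(y)-c+N_X(y)$, then $y\in G(p+q)$ for $q(w)=\langle\nu,w-x^*\rangle$. Now (11) gives $\|y-x^*\|\le\|\nu\|/t$. ∎

The dependence on the dimension, the noise, and the failure probability is already attained by linear programs.

**Proposition 13.** *Let $n\ge1$ and $0<\delta\le1/5$.*

- (i) *For all $R$ and $\sigma$ there is an instance of Theorem 12 in which, with probability greater than $\delta$, every error bound constant is at least $2\sqrt nR/(5\sigma\delta)$.*
- (ii) *For all sufficiently small $\sigma$ there is an instance of Theorem 11 in $\mathbb R^{n+1}$, with $R=\sqrt2$, in which the following holds with probability greater than $\delta$: the constraint is binding, $H/\gamma\le4$, and every error bound constant is at least $\sqrt n/(5\sigma\delta)$.*

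*Proof.* For $0<s\le1$ we have $\mathbb P(|c_i|\le s\sigma)\ge0.48s$. Hence, with probability at least $1-e^{-2.4\delta}>\delta$, some $i\le n$ satisfies $|c_i|\le5\sigma\delta/n$. Let $e_i$ denote the $i$th unit vector.

(i) Take $F=0$ and $X=[-R/\sqrt n,R/\sqrt n]^n$. The solution is the vertex whose signs are those of $c$. Let $y$ be the vertex obtained by changing the $i$th sign. Then $\|y-x^*\|=2R/\sqrt n$ and $-c_ie_i\in-c+N_X(y)$, which gives the claim.

(ii) Take $C=[-1/\sqrt n,1/\sqrt n]^n\times[-1,1]$, $F=-e_{n+1}$, and $g(w)=w_{n+1}$. As $\sigma\to0$, the event $\max_C|p|\le1/2$ has probability tending to one. On this event $\gamma\ge1/2$, $|c_{n+1}|\le1/2$, and $H\le2$ for small $\sigma$.

The solution is the vertex of the face $\{h=0\}$ whose first $n$ signs are those of $c$. Let $y$ be the vertex of this face with the $i$th sign changed. Then $\|y-x^*\|\ge2/\sqrt n$, and $F(y)+N_X(y)$ contains $-c_ie_i/(1-c_{n+1})$, whose norm is at most $2|c_i|$. ∎

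**Corollary 14.** *Let $F$ be pseudomonotone and upper semicontinuous on $\mathbb R^n$, with nonempty compact convex values. For Lebesgue almost every $(A,b)\in\mathbb R^{m\times n}\times\mathbb R^m$ the following holds. If $X=\{x:Ax\le b\}$ is nonempty, bounded, and contains no zero of $F$, then GVI$(F,X)$ has a global error bound.*

*Proof.* Let $Z_j$ be the set of counterexamples $(A,b)$ with $X$ in the interior of $B_j$. It is obtained from projections of Borel sets by countable set operations, and so is Lebesgue measurable.

For arbitrary $(A,b)$, apply Theorem 11 with $C=B_j$ and $g(w)=\max_i(Aw-b)_i$, and let $\delta\to0$. Solutions of GVI$(F,B_j)$ in the interior of $B_j$ are zeros of $F$. Hence subtracting the same affine function $p$ from every row gives an element of $Z_j$ only for a null set of $p$. By Fubini's theorem, each $Z_j$ is null. ∎

**Remark 15.** Theorem 12 applies to the game model of [15]. Perturb the entries of an $m\times m$ matrix game by independent $N(0,\sigma^2)$ variables, and work in the affine hull of the product of the two simplices. There, the row and column means of the noise act as an additive Gaussian perturbation with standard deviation $\sigma/\sqrt m$. They are independent of the doubly centered part of the noise. Conditioning on that part gives $\mu\le2Km/(\sigma\delta)$ with probability at least $1-\delta$.

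We turn to convergence rates. For Lipschitz mappings, the standard argument [3, 4] converts (2) into the projection-type bound assumed in [7] and into a linear rate.

**Corollary 16.** *Let Assumption 2 hold, let $F$ be $L$-Lipschitz with $L>0$, and suppose that (2) holds on a closed convex set $X\subset C$. Then*

$$\|x-x^*\|\le\big(1+(1+L)\mu\big)\|x-P_X(x-\xi)\|,\qquad\forall x\in X,\ \xi\in F(x).$$

*Moreover, starting from $x^0\in X$, consider the extragradient iteration*

$$y^k=P_X\big(x^k-\xi^k/(2L)\big),\qquad x^{k+1}=P_X\big(x^k-\zeta^k/(2L)\big),$$

*where $\xi^k\in F(x^k)$ and $\zeta^k$ is the point of $F(y^k)$ nearest to $\xi^k$. It satisfies*

$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac3{4(1+3L\mu)^2}\Big)\|x^k-x^*\|^2.$$

*Proof.* Let $y=P_X(x-s\xi)$ with $s>0$, and let $\zeta\in F(y)$ be nearest to $\xi$. The set $\zeta+N_X(y)$ contains $\zeta-\xi+(x-y)/s$. Hence (2) gives

$$\|x-x^*\|\le\big(1+(L+1/s)\mu\big)\|x-y\|.$$

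The choice $s=1$ proves the first assertion. For the iteration, the projection inequalities and (4) give

$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-\|x^k-y^k\|^2-\|y^k-x^{k+1}\|^2+L^{-1}\langle\zeta^k-\xi^k,y^k-x^{k+1}\rangle\\&\le\|x^k-x^*\|^2-\tfrac34\|x^k-y^k\|^2.\end{aligned}$$

Combine this with the preceding estimate for $s=1/(2L)$. ∎

With Theorem 12, for example, the extragradient method reaches distance $\varepsilon<R/2$ from the solution of a perturbed monotone Lipschitz problem in

$$O\Big(\big(1+nL^2R^2/(\sigma\delta)^2\big)\log(R/\varepsilon)\Big)$$

iterations, with probability at least $1-\delta$.

Finally, we drop Lipschitz continuity in the setting of Theorem 11. The following algorithm bends the constraint slightly and then applies the classical centroid method [24].

**Algorithm 17.** Fix the number $k$ of evaluations of $F$.

*Step 1.* Put $\eta=HR^{-2}e^{-k/(5n)}$ and $Y_0=\{w\in C:h(w)+\eta\|w\|^2\le0\}$.

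*Step 2.* For $j=0,\dots,k-1$, let $y^j$ be the centroid of $Y_j$, take any $\xi^j\in F(y^j)$, and put

$$Y_{j+1}=\{w\in Y_j:\langle\xi^j,w-y^j\rangle\le0\}.$$

*Step 3.* Return the centroid $y^k$ of $Y_k$.

To state its rate, define

$$M=\max_{y\in X,\ \xi\in F(y)}\|\xi\|,\qquad\alpha=\max_{w\in C}\ \min_{y\in X,\ \xi\in F(y)}\langle\xi,y-w\rangle.$$

**Theorem 18.** *Let Assumption 2 hold, and let $C$ have nonempty interior. On the event of Lemma 10, suppose that the constraint is binding. Then $\alpha>0$, and for every $k$ with $He^{-k/(5n)}<-\min_Ch$, Algorithm 17 is well defined and*

$$\|y^k-x^*\|\le\left(\sqrt{\frac{10K\sqrt n\,RH}{\sigma\delta}}+\sqrt{\frac{32MR^3}\alpha}\right)e^{-k/(10n)}. \tag{17}$$

*Proof.* The function $h$ is positive on the compact solution set of GVI$(F,C)$. Choose $b>0$ below its minimum there, and let $(\bar x,\bar\xi)$ solve the GVI on $\{h\le b\}$. By Lemma 4, $\langle\bar\xi,y-\bar x\rangle>0$ for every $y\in X$. Pseudomonotonicity, in contrapositive form, gives $\langle\xi,y-\bar x\rangle>0$ for every $\xi\in F(y)$. Compactness of the graph yields $\alpha>0$.

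Write $h_\eta=h+\eta\|\cdot\|^2$. The condition on $k$ gives $\min_Ch_\eta<0$, so $Y_0\subset X$ has interior points. Since the constraint is binding, no $\xi^j$ vanishes. By Lemma 5, every $Y_j$ has positive volume, and

$$\operatorname{vol}Y_k\le(1-1/e)^k\operatorname{vol}C\le e^{-2k/5}\operatorname{vol}C. \tag{18}$$

Let $x_\eta$ solve GVI$(F,Y_0)$. By (4), it lies in $Y_k$. Apply (15) to $y=x_\eta$. If $t\|x_\eta-x^*\|^2/10>\eta R^2$, then $h_\eta(x')<0$, and Lemma 4 makes $x_\eta\in X$ a solution of GVI$(F,C)$. This is excluded, so

$$\|x_\eta-x^*\|^2\le\frac{10H}t\,e^{-k/(5n)}. \tag{19}$$

Now put $D=\|y^k-x_\eta\|$ and $m=(y^k+x_\eta)/2$. The point $m$ satisfies all the cuts, and $h_\eta(m)\le-\eta D^2/4$.

Let $x^\circ$ attain the maximum defining $\alpha$, and put $a=\alpha/(2MR)\le1$. Every point $w$ of $W=(1-a)x^\circ+aC$ also satisfies all the cuts, because

$$\langle\xi^j,y^j-w\rangle\ge\alpha-2aMR=0.$$

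Put $\theta=\eta D^2/(16H)\le1/4$. Since $h_\eta\le2H$ on $C$, the values of $h_\eta$ on $(1-\theta)m+\theta W$ are at most $-\frac3{16}\eta D^2+2\theta H\le0$. This set therefore lies in $Y_k$. Its volume is $(\theta a)^n\operatorname{vol}C$, so (18) gives $\theta a\le e^{-2k/(5n)}$. Equivalently,

$$D^2\le\frac{32MR^3}\alpha\,e^{-k/(5n)}.$$

Together with (19) and (10), this proves (17). ∎

The event $\min_Ch=0$ has probability zero, so the condition on $k$ holds for all large $k$ in almost every feasible instance. Run Algorithm 17 with $k=1,2,4,\dots$, skipping the inadmissible values. Letting $\delta\to0$ in Theorem 18, we see that for almost every $p$ with a binding constraint, the outputs converge $R$-linearly in the total number of evaluations. The ratio depends only on $n$.

## 4. Discussion

Under the perturbations considered here, the error bound assumed in the rate analysis of projection methods holds with high probability. Apart from the factor $H/\gamma$, its constant for a discontinuous pseudomonotone mapping has the same worst-case order as for a linear program on a cube.

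The binding condition cannot be omitted from the pseudomonotone error bound. For $F(x)=x^3$ on $[-1,1]$, a constraint that is inactive at the origin does not change the problem near its solution, and (2) fails. We do not estimate $\gamma$ or $\alpha$ in general. However, if $\{g\le b\}$ contains no solution of GVI$(F,C)$, then both have positive deterministic lower bounds whenever $X\neq\emptyset$ and $\max_C|p|\le b$.

All the estimates concern the solution of the perturbed problem, and the constant $K$ produced by the proof is large. Theorem 18 counts evaluations of $F$ and does not include the cost of computing centroids. It would be useful to obtain a comparable rate for discontinuous mappings using only a few projections per iteration.
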